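# Classification by Shallow Networks Whose Biases Do Not Cover the Input Ball

Claude

*Autonomous unpublished manuscript*

This paper has five parts. Appendix A recalls the equivalent model of Yu, Han, Tang and Wu [1], whose inputs fill the unit ball while its biases stay in $[-1/2,1/2]$, and states our results for Heaviside and ReLU-power activations. Appendix B constructs one smooth distribution on which minimizing any calibrated convex risk over such networks leaves a constant excess error. Appendix C shows that, for well-spread inner weights and smoothness below saturation, the usual approximation rate returns once a small set of inputs is deleted. Appendix D shows that, with the same inner weights, minimizing the number of training errors attains the minimax classification rate in an explicit range of smoothness. Appendix E limits how far that range can be extended when the inner weights are separated.

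## Appendix A The model and the main results

Let $d\ge2$ and let $B$ be the unit ball of $\mathbb R^d$. Fix $0<a<1$ and an integer $k\ge0$. Put $\sigma(t)=t_+^k$, which is the Heaviside function when $k=0$, and put $s=(d+2k+1)/2$. For unit vectors $\alpha_1,\dots,\alpha_n$, define

$$\mathcal H=\operatorname{span}\{\sigma(\alpha_j\cdot x-b_i):1\le j\le n,\ 1\le i\le\ell\},\qquad b_i=-a+2ai/\ell. \tag{A1}$$

Let $\mathcal N$ be spanned by all $\sigma(\alpha\cdot x-b)$ with $|\alpha|=1$ and $|b|\le a$, together with the polynomials of degree at most $k$. It contains every network with this bias range, trained or not.

We use two conditions on the inner weights, with a fixed constant $C_0$.

- **(C)** Every unit vector is within $C_0/\ell$ of some $\alpha_j$, and $n\le C_0\ell^{d-1}$.
- **(S)** Any two of the lines $\mathbb R\alpha_j$ coincide or make an angle of at least $1/(C_0\ell)$.

Minimal Riesz $\tau$-energy points with $n\asymp\ell^{d-1}$ and $\tau>d-1$ satisfy (C) [3]. For $d=2$ they are equally spaced and satisfy both conditions. We do not know whether they satisfy (S) for $d\ge3$.

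The data are $m$ independent samples from a distribution $\rho$ on $B\times\{-1,1\}$, with regression function $f_\rho(x)=\mathbb E[y\mid x]$. The excess misclassification risk is

$$\mathcal X(f)=\int_B|f_\rho|\,\mathbf 1\{\operatorname{sgn}f\ne\operatorname{sgn}f_\rho\}\,d\rho_X,\qquad \operatorname{sgn}0=1.$$

The class $\mathcal P_r$ consists of those $\rho$ with $\|f_\rho\|_{W_2^r(B)}\le1$ whose marginal density is at most a fixed $D\ge1/|B|$. A loss $\phi:\mathbb R\to[0,\infty)$ is *calibrated convex* if it is convex and differentiable at $0$ with $\phi'(0)<0$. The hinge, logistic and squared losses are examples. Write $\mathcal E(f)=\mathbb E\,\phi(yf(x))$.

The model in [1] comes from [2], where the input space is $B$, $a=1/2$, and the Heaviside activation is explicitly allowed. Lemma 4 in the supplement of [1] asserts that $\mathcal H$ approximates $W_2^r(B)$ in $L^2$ at rate $\ell^{-r}$ for $r\le(d+1)/2$. From this the supplement derives the rate $(m/\log m)^{-r/(2r+d)}$ for hinge loss minimization. Our first theorem shows that the lemma fails for every $d\ge2$, and that the learning rate fails already for $d=2$.

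**Theorem 1.** For each $r>0$ there are $\Delta>0$ and $\rho\in\mathcal P_r$, with uniform marginal and $f_\rho\in C^\infty$, such that $f_\rho$ has positive $L^2(B)$ distance from $\mathcal N$ and the following hold for every calibrated convex loss.

(i) Every $f\in\mathcal N$ satisfies $\mathcal X(f)\ge\Delta-C_\phi(\mathcal E(f)-\inf_{\mathcal N}\mathcal E)$. Under (C), $\inf_{\mathcal H}\mathcal E-\inf_{\mathcal N}\mathcal E\le C_\phi/\ell$.

(ii) Assume (C) and (S), and let $\ell\to\infty$ with $\ell^d\le m^{1-\varepsilon}$ for some $\varepsilon>0$. If $\hat f$ minimizes the empirical $\phi$-risk over $\mathcal H$ up to $o(1)$, then $\mathcal X(\hat f)\to\Delta$ in probability.

Widening the bias interval to $[-1,1]$ removes this obstruction. Our main question is how much can be recovered without changing the network.

**Theorem 2.** Assume (C), $0<r<s$ and $\mu>\frac1{2s}+\frac1{d-1}$. For every $\ell$ and $0<\delta\le1$ there is a set $E\subset B$ with $|E|\le\delta$ such that

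$$\inf_{h\in\mathcal H}\|f-h\|_{L^2(B\setminus E)}\le C(\delta^\mu\ell)^{-r}\|f\|_{W_2^r(B)}\quad\text{for all }f\in W_2^r(B). \tag{A2}$$

Put $r'=r/(1+\mu r)$, $\ell\asymp(m/\log m)^{1/(2r'+d)}$ and $\delta=\ell^{-r'}$. Then least squares over $\mathcal H$, using only the samples outside $E$, has expected excess risk at most $C(m/\log m)^{-r'/(2r'+d)}$ on $\mathcal P_r$.

Thus discarding a vanishing fraction of the data makes a convex method consistent. The next theorem, our main result, recovers the optimal rate.

**Theorem 3.** Assume (C), and suppose that either

$$0<r<2\quad\text{and}\quad\frac1r>\frac1s+\frac1{d-1}, \tag{A3}$$

or

$$r\ge2\quad\text{and}\quad r\Big[1+\big(\lceil r\rceil+\tfrac12\big)\Big(\frac12+\frac s{d-1}\Big)\Big]<s. \tag{A4}$$

Then $\inf_{h\in\mathcal H}\mathcal X(h)\le C\ell^{-r}$ for all $\rho\in\mathcal P_r$. If $\ell\asymp m^{1/(2r+d)}$ and $\hat f$ minimizes the number of training errors over $\mathcal H$, then

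$$\sup_{\rho\in\mathcal P_r}\mathbb E\,\mathcal X(\hat f)\le Cm^{-r/(2r+d)},$$

which is the minimax order on $\mathcal P_r$.

For Heaviside networks, (A3) reads $r<\min\{2,(d^2-1)/(3d-1)\}$ and includes every $r<2$ when $d\ge6$. Every fixed $r\ge2$ satisfies (A4) in sufficiently high dimension. In these ranges the space of [1] attains the rate claimed there, without the logarithm, under a nonconvex training rule. This holds however small the fixed number $a$ is. Some restriction on $r$ is necessary.

**Theorem 4.** Assume (S), and put $r_1=d(d+k)/(d+k+1)$. For all $r,\varepsilon>0$ and all sufficiently large $\ell$, there is $\rho\in\mathcal P_r$ with uniform marginal such that $\mathcal X(h)\ge\ell^{-r_1-\varepsilon}$ for every $h\in\mathcal H$.

For the planar Heaviside model, the rate $\ell^{-r}$ is therefore attainable when $r<3/5$. It is unattainable with any outer weights when $r>4/3$, which includes part of the range in [1]. We leave the exact threshold open, and we do not treat smooth sigmoids.

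The known Sobolev rates for prescribed hidden parameters [4–6] use hyperplanes that cover all those meeting the region of approximation. The lack of density here is the classical non-uniqueness of the interior Radon problem [7, Section VI.4]. Calibrated losses give consistency when the surrogate approximation error vanishes [8], and they are known to fail on particular linear classes [9, 10]. Theorems 1 and 3 together show that all of them can fail on a sequence of network spaces that is nevertheless minimax optimal for classification. We know of no earlier valid classification rate under this bias restriction.

Our construction multiplies a function by a rapidly oscillating mean-zero factor that equals one off a small set. This device comes from Menshov-type correction theorems; see [11]. Here the factor is made constant along rays, and is then applied only where the Bayes decision needs it.

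Below, constants never depend on $\ell$, $m$, $\delta$ or the function being approximated. We write $H^t=W_2^t$ and $\langle\omega\rangle=1+|\omega|$.

## Appendix B Proof of Theorem 1

We begin with the obstruction.

**Lemma 1.** There is a nonzero real function $W\in C_c^\infty(B)$ orthogonal to $\mathcal N$.

*Proof.* Take a nonzero real $G\in C_c^\infty(\{a<|t|<1\})$ such that $G^{(k+1)}$ is even. Define $\widehat W(\xi)=\widehat{G^{(k+1)}}(|\xi|)$. Evenness and the Paley–Wiener theorem give $W\in C_c^\infty(B)$. By the Fourier slice theorem, $\int W(x)v(\alpha\cdot x)\,dx=\int G^{(k+1)}v$. This vanishes when $v$ is a polynomial of degree at most $k$, and such ridge polynomials span all polynomials of that degree. For $v=\sigma(\cdot-b)$ with $|b|\le a$, it equals $\pm k!\,G(b)=0$. ∎

Next we need inverse estimates, related to those in [6]. Assume (S), and let $\mathcal H^+$ be $\mathcal H$ plus the polynomials of degree at most $k$. Off the hyperplanes of the network, each $f\in\mathcal H^+$ can be written, after relabelling, as

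$$f=p+\sum_{i=1}^Nc_i\sigma_i,\qquad\sigma_i(x)=\sigma(\alpha_i\cdot x-b_i),\qquad N\le C\ell^d.$$

Here $p$ is a polynomial, and any two of the hyperplanes are parallel at distance at least $2a/\ell$ or make an angle of at least $c/\ell$.

Let $I(x,\lambda)$ index the hyperplanes meeting the ball $B(x,\lambda)$, where $x\in B$ and $\lambda\le1$. All other neurons are polynomials on that ball. Equivalence of norms on polynomials therefore gives

$$|f(x)|\le C\lambda^{-d}\int_{B(x,\lambda)\cap B}|f|+C\lambda^k\sum_{i\in I(x,\lambda)}|c_i|. \tag{B1}$$

Fix a small $\gamma>0$. The symbol $\lessapprox$ permits a factor $C\ell^{C'\gamma}$, where $C'$ depends only on $d,k,r$.

**Lemma 2.** Assume (S), fix $A>0$, and let $\ell$ be large. Choose any point $z_i\in B$ on the $i$-th hyperplane. There are functions $\psi_i$, supported within $2\ell^{-2\gamma}$ of $z_i$ and within $\ell^{-1-3\gamma}$ of that hyperplane, such that

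$$\|\psi_i\|_\infty\lessapprox\ell^{k+1},\qquad |c_i-\langle f,\psi_i\rangle|\le\ell^{-A}\|c\|_1. \tag{B2}$$

Moreover, $\|f\|_{L^\infty(B)}^2\lessapprox\ell^d\|f\|_{L^2(B)}^2$ on $\mathcal H^+$.

*Proof.* Choose $v\in C_c^\infty(-1,1)$ with $\int v\sigma=1$ and with $M>k$ vanishing moments. Put $\eta=\ell^{-1-3\gamma}$ and

$$\psi_i(x)=\eta^{-k-1}v\big((\alpha_i\cdot x-b_i)/\eta\big)\chi_i(x).$$

Here $\chi_i$ is constant along $\alpha_i$. On the hyperplane it is a smooth bump of integral one and radius $\ell^{-2\gamma}$ about $z_i$. Then $\langle\psi_i,\sigma_i\rangle=1$ and $\langle\psi_i,p\rangle=0$. If hyperplane $j\ne i$ is parallel to hyperplane $i$, then $\psi_i$ is orthogonal to both $\sigma_j$ and $\psi_j$.

Otherwise, take $w$ with $w\cdot\alpha_i=1$, $w\cdot\alpha_j=0$ and $|w|\le C\ell$. Integrate first along the lines $t\mapsto x+tw$. On these lines $\alpha_j\cdot x$ is constant, while $\chi_i$ and $\chi_j$ vary on a scale of at least $c\ell^\gamma\eta$. Taylor's formula and the vanishing moments bound $\langle\psi_i,\sigma_j\rangle$ and $\langle\psi_i,\psi_j\rangle$ by $C_M\ell^{C-\gamma M}$. Taking $M$ large proves (B2).

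Now take $z_i=b_i\alpha_i$, so that all supports lie in $B$. Since $\|\psi_i\|_2^2\lessapprox\ell^{2k+1}$, almost orthogonality and (B2) give $\|c\|_2^2\lessapprox\ell^{2k+1}\|f\|_{L^2(B)}^2$. Apply (B1) with $\lambda=1/\ell$, using $|I(x,1/\ell)|\le C\ell^{d-1}$ and the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 1.* Since $\int W=0$, we may normalize $\min W=-2$. Let $\rho_X$ be uniform and put $f_\rho=c_0(1+W)$, with $c_0>0$ so small that $\rho\in\mathcal P_r$ and $|f_\rho|\le1/2$. The distance from $f_\rho$ to $\mathcal N$ is $c_0\|W\|_2$. With $\Delta=\int(f_\rho)_-\,d\rho_X>0$, we have

$$|\mathcal X(f)-\Delta|\le\rho_X(f\le0). \tag{B3}$$

The convex function $\bar\phi(t)=\frac{1+c_0}2\phi(t)+\frac{1-c_0}2\phi(-t)$ is coercive, and $\bar\phi'(0)<0$. Its minimizers thus form a compact subset of $(0,\infty)$. Fix a minimizer $t_*$. Choose subgradients $\zeta_y$ of $t\mapsto\phi(yt)$ at $t_*$ with $(1+c_0)\zeta_1+(1-c_0)\zeta_{-1}=0$. Define

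$$U_y(u)=\phi(y(t_*+u))-\phi(yt_*)-\zeta_yu,\qquad V_y(u)=\inf_{u'}\{U_y(u')+|u-u'|\}.$$

Each $V_y$ is convex and Lipschitz, satisfies $0\le V_y\le U_y$, and has the same zeros as $U_y$. Hence $V=V_1+V_{-1}$ vanishes exactly where $t_*+u$ minimizes $\bar\phi$. Convexity gives $V(u)\ge c|u|-C$ everywhere and $V(u)\ge c$ for $u\le-t_*$.

Put $\Psi_y(u)=\zeta_yu+V_y(u)$. The function $\mathbb E[\zeta_y\mid x]$ is a multiple of $W$, and each label has conditional probability at least $1/4$. Lemma 1 therefore gives, for $u\in\mathcal N$,

$$\mathcal E(t_*+u)-\mathcal E(t_*)\ge\mathbb E\,\Psi_y(u(x))\ge\frac14\int V(u)\,d\rho_X\ge c\,\rho_X(t_*+u\le0). \tag{B4}$$

With (B3), this proves the first claim in (i).

To approximate constants, take a smooth $v$ that vanishes on $(-\infty,-a]$ and satisfies $v(t)+v(-t)=2$. The mean of $v(\alpha\cdot x)$ over the sphere is one, and

$$v(t)=\frac1{k!}\int_{-a}^av^{(k+1)}(b)\sigma(t-b)\,db.$$

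Under (C), Riemann sums in $\alpha$ and then in $b$ give $h_0\in\mathcal H$ with $\sup_B|h_0-t_*|\le C/\ell$. This completes (i).

For (ii), let $K$ be the reproducing kernel of $\mathcal H^+$ in $L^2(\rho_X)$. By Lemma 2 with $\gamma$ small, both $|K(x,z)|$ and $\int K(x,z)^2d\rho_X(x)$ are at most $Cm^{1-\varepsilon/2}$. For independent random signs $\epsilon_i$,

$$\sup_{u\in\mathcal H^+,\ \|u\|_{L^1(\rho_X)}\le1}\Big|\frac1m\sum_i\epsilon_iu(x_i)\Big|\le\Big\|\frac1m\sum_i\epsilon_iK(x_i,\cdot)\Big\|_\infty.$$

The supremum norm on $\mathcal H^+$ is determined within a factor of two by $\ell^C$ fixed points. For $k=0$, take one point in each cell of the hyperplane arrangement. For $k\ge1$, take a fine grid, since (B2) bounds the Lipschitz constant of $f$ by $\ell^C\|f\|_\infty$. Bernstein's inequality and a union bound show that the right side tends to zero in expectation.

By symmetrization and contraction, the empirical mean of $\Psi_y(u(x))$ converges in probability to its expectation, uniformly on any $L^1(\rho_X)$ ball of fixed radius in $\mathcal H^+$. Using (B4), choose the radius so that the expectation is at least one on the boundary of the ball.

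Comparison with $h_0$ shows that the empirical mean at $\hat u=\hat f-t_*$ is at most $o(1)$. This mean is convex in $u$ and vanishes at $u=0$, so $\hat u$ lies in the ball with probability tending to one. Uniform convergence and (B4) give $\rho_X(\hat f\le0)\to0$. Now apply (B3). ∎

## Appendix C Proof of Theorem 2

Assume (C). Distances to $\mathcal H$ are measured in $L^2(B)$. The main tool says that a smooth function is close to $\mathcal H$ if it has little low-frequency content and varies slowly along the rays from a point near the origin. Put $D_z=(x-z)\cdot\nabla$.

**Lemma 3.** Let $M\ge s$ be an integer, $|z|\le a/4$ and $\Omega\ge1$. Every $g\in C_c^M(\mathbb R^d)$ satisfies

$$\operatorname{dist}(g,\mathcal H)\le C\Big(\ell^{-s}\|g\|_{H^s}+\|\hat g\|_{L^2(|\xi|\le2\Omega)}+\Omega^{-M}\sum_{j=0}^M\|D_z^jg\|_2\Big).$$

*Proof.* By mollification we may take $g$ smooth. It suffices to bound $\langle g,W\rangle$ for every unit vector $W\in L^2(B)$ orthogonal to $\mathcal H$. Extend $W$ by zero and set

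$$G(\alpha,b)=\int W(x)\sigma(\alpha\cdot x-b)\,dx.$$

We first show that

$$\|G\|_{H^s(\mathbb S^{d-1}\times(-1,1))}\le C. \tag{C1}$$

For $|b|<1$ we may multiply $\sigma$ by a smooth cutoff, after which its Fourier transform is $O(\langle\omega\rangle^{-k-1})$. The Fourier transform of $G$ in $b$ is then $\widehat W(\omega\alpha)$ times a factor of this size. Differentiation in $\alpha$ and interpolation give, for $0\le t\le M$,

$$\|\widehat W(\omega\,\cdot)\|_{H^t(\mathbb S^{d-1})}\le C\langle\omega\rangle^t\sum_{|\beta|\le M}\|\widehat{x^\beta W}(\omega\,\cdot)\|_{L^2(\mathbb S^{d-1})}.$$

Since $2s-2k-2=d-1$, the square of the norm in (C1) is at most

$$C\sum_{|\beta|\le M}\iint\langle\omega\rangle^{d-1}|\widehat{x^\beta W}(\omega\alpha)|^2\,d\omega\,d\alpha.$$

This is bounded, by Plancherel's theorem for $|\omega|\ge1$ and by $\|W\|_1\le C$ for $|\omega|<1$.

We use the following bound for scattered zeros [12]. If $s>d/2$ and an $H^s$ function on a bounded Lipschitz domain in $\mathbb R^d$ vanishes on a set of sufficiently small fill distance $\eta$, then its $L^2$ norm is at most $C\eta^s$ times its $H^s$ norm. The continuous function $G$ vanishes at all $(\alpha_j,b_i)$. Applying the bound in charts gives

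$$\|G\|_{L^2(\mathbb S^{d-1}\times(-a,a))}\le C\ell^{-s}. \tag{C2}$$

For bounded $\ell$ this already follows from (C1).

The Radon transform of $W$ is $R=c\,\partial_b^{k+1}G$. It is supported in $|b|\le1$, and Parseval's identity reads

$$\langle g,W\rangle=c'\iint\hat g(\omega\alpha)\overline{\widehat R(\alpha,\omega)}\,|\omega|^{d-1}\,d\omega\,d\alpha.$$

Choose $\chi\in C_c^\infty(-a,a)$ equal to one on $[-a/2,a/2]$. Write $R=R_0+R_1$ with $R_0=c\,\partial_b^{k+1}(\chi G)$. By the Cauchy–Schwarz inequality and (C2), $R_0$ contributes at most $C\ell^{-s}\|g\|_{H^s}$.

The function $R_1$ is supported in $a/2\le|b|\le1$ and is bounded in $L^2(\mathbb S^{d-1};H^{(d-1)/2}(\mathbb R))$. Hence

$$R_1(\alpha,b+\alpha\cdot z)=b^MR_2(\alpha,b),$$

with $R_2$ bounded in the same space. Put $F(\alpha,\omega)=e^{i\omega\alpha\cdot z}\hat g(\omega\alpha)$. Up to a constant factor, the contribution of $R_1$ is $\iint F\,\overline{\partial_\omega^M\widehat R_2}\,|\omega|^{d-1}$.

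Split this integral smoothly into parts on $|\omega|\le2\Omega$ and $|\omega|\ge\Omega$. The first part is at most $C\|\hat g\|_{L^2(|\xi|\le2\Omega)}$. After $M$ integrations by parts, the second is at most

$$C\Omega^{-M}\sum_{j=0}^M\iint|(\omega\partial_\omega)^jF|\,|\widehat R_2|\,|\omega|^{d-1}\,d\omega\,d\alpha.$$

Applying $\omega\partial_\omega$ to $F$ corresponds to applying $-(d+D_z)$ to $g$. The Cauchy–Schwarz inequality finishes the proof. ∎

We now alter an arbitrary smooth function on thin cones so that Lemma 3 applies. For an integer $M\ge s+d$ and $L\ge1$, write

$$\|u\|_{(L)}=\sum_{|\beta|\le2M+d}L^{-|\beta|}\|\partial^\beta u\|_2.$$

**Lemma 4.** Let $K,L\ge1$ and $0<\delta\le1$. There are sets $E_w\subset B$, indexed by $w\in[0,1]^{d-1}$, with $|E_w|\le C\delta$, such that each point belongs to $E_w$ with probability at most $2\delta$ when $w$ is uniform. For every $w$ and every $u\in C^{2M+d}$ supported in a fixed ball, there is a function $\tilde u$ that equals $u$ on $B\setminus(E_w\cap\operatorname{supp}u)$ and satisfies

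$$\operatorname{dist}(\tilde u,\mathcal H)\le C\delta^{-1/2}\Big[\Big(\frac{KL}{\ell\,\delta^{1/(d-1)}}\Big)^s+K^{-M}\Big]\|u\|_{(L)}. \tag{C3}$$

*Proof.* Put $\varrho=\delta^{1/(d-1)}$ and $\Lambda=KL$. Take a smooth $\mathbb Z^{d-1}$-periodic function $\kappa\ge0$ of mean one, supported in one cube of side $\varrho$ per period, with $|\partial^\beta\kappa|\le C\delta^{-1}\varrho^{-|\beta|}$. Write $x=(x',x_d)$. Take a smooth partition of unity $\chi_+(x_d)+\chi_-(x_d)=1$, with $\chi_\pm$ supported in $\pm x_d\ge-a/8$. Define

$$\kappa_\pm(x)=\kappa\Big(\frac{\Lambda x'}{x_d\pm a/4}+w\Big),\qquad g_\pm=u\chi_\pm(1-\kappa_\pm),\qquad\tilde u=g_++g_-.$$

Let $E_w=\{x\in B:\chi_+\kappa_++\chi_-\kappa_-\ne0\}$. The probability bound is immediate.

On each relevant slice $x_d=\text{const}$, the period of $\kappa_\pm$ is comparable to $1/\Lambda$. Its support therefore fills at most a fraction $C\delta$ of each cube of side $1/\Lambda$, which gives $|E_w|\le C\delta$. Sobolev's inequality on these cubes also gives, for $v$ supported in $\operatorname{supp}(u\chi_\pm)$,

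$$\|v\,\partial^\beta(1-\kappa_\pm)\|_2\le C\delta^{-1/2}(\Lambda/\varrho)^{|\beta|}\sum_{|\beta'|\le d}\Lambda^{-|\beta'|}\|\partial^{\beta'}v\|_2.$$

For $z=\mp(a/4)e_d$ we have $D_z\kappa_\pm=0$. The Leibniz rule and interpolation thus yield

$$\|g_\pm\|_{H^s}\le C\delta^{-1/2}(\Lambda/\varrho)^s\|u\|_{(L)},\qquad\|D_z^jg_\pm\|_2\le C\delta^{-1/2}L^j\|u\|_{(L)}\quad(j\le2M).$$

Set $\Omega=L\sqrt K$, and let $v$ have unit $L^2$ norm and spectrum in $|\xi|\le2\Omega$. The derivatives of order $2M$ of $u\chi_\pm v$ have $L^1$ norm at most $C\Omega^{2M}\|u\|_{(L)}$. The Fourier series of $1-\kappa$ has no constant term, and its coefficients have modulus at most one. Integrating each term by parts in $x'$ gives

$$\Big|\int g_\pm v\Big|\le C\sum_{\nu\in\mathbb Z^{d-1}\setminus\{0\}}\Big(\frac\Omega{\Lambda|\nu|}\Big)^{2M}\|u\|_{(L)}\le CK^{-M}\|u\|_{(L)}.$$

This bounds the low-frequency term in Lemma 3. Applying that lemma with order $2M$ to $g_+$ and $g_-$ proves (C3). ∎

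*Proof of Theorem 2.* Normalize $\|f\|_{W_2^r(B)}=1$, and extend $f$ boundedly to an $H^r$ function supported in $2B$. Put $L_0=\delta^\mu\ell$. If $L_0<1$, take $h=0$. Otherwise let $L_j=2^{-j}L_0$ for $0\le j\le J$, where $1\le L_J<2$.

Convolve $f$ at the scales $1/L_j$ with a compactly supported mollifier that reproduces polynomials of degree $\lceil r\rceil$. The successive differences and the coarsest term give functions $u_j$, supported in a fixed ball, with

$$\|u_j\|_{(L_j)}\le CL_j^{-r},\qquad\Big\|f-\sum_ju_j\Big\|_2\le CL_0^{-r}. \tag{C4}$$

Apply Lemma 4 to $u_j$ with $w=0$, $\delta_j=c\delta2^{-\gamma j}$ and $K_j=(2^j/\delta)^\gamma$. The union $E$ of the exceptional sets does not depend on $f$, and $|E|\le\delta$ when $c$ is small. With $\mu_0=\frac1{2s}+\frac1{d-1}$, the sum of the distances is at most

$$CL_0^{-r}\sum_{j\ge0}2^{jr}\Big[\delta^{s(\mu-\mu_0-\gamma)}2^{-js(1-\gamma-\gamma\mu_0)}+\delta^{\gamma M-1/2}2^{-j\gamma(M-1/2)}\Big].$$

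Choosing first $\gamma$ small and then $M$ large bounds this by $CL_0^{-r}$. This proves (A2).

For bounded responses, truncated least squares over an $N$-dimensional space has expected squared $L^2(\rho_X)$ error at most $CN\log m/m$ plus eight times the squared approximation error [13, Theorem 11.3]. Apply this to the responses $y\mathbf 1_{B\setminus E}(x)$ and the space $\mathbf 1_{B\setminus E}\mathcal H$. At a misclassified point outside $E$, the regression error is at least $|f_\rho|$. Hence

$$\mathbb E\,\mathcal X(\hat f)\le C\big(\delta+(\delta^\mu\ell)^{-r}+\sqrt{\ell^d\log m/m}\big).$$

The stated choices balance the three terms. ∎

## Appendix D Proof of Theorem 3

Theorem 2 gives up inputs without regard to the size of $f_\rho$. To reach the optimal rate, we replace $f_\rho$ by a function of nearly the same sign whose fine-scale components live only where $|f_\rho|$ is small. Throughout this part, $f$ is an extension of $f_\rho$ supported in $2B$ with $\|f\|_{H^r}\le C$, and $L_j=2^{-j}\ell$ for $0\le j\le J$, where $1\le L_J<2$.

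The first lemma is a composition estimate of the kind studied in [14, Chapter 5].

**Lemma 5.** If $0<r<2$, then $F=\operatorname{sgn}(f)|f|^{1/2}$ satisfies $\|F(\cdot+z)-F\|_2^2\le C|z|^r$.

*Proof.* For $r\le1$, use $|F(x)-F(x')|^2\le2|f(x)-f(x')|$ and the bounded support of $f$.

For $1<r<2$, let $f_t$ be $f$ clipped to $[-t,t]$. Fourier duality and interpolation give

$$\|\nabla f_t\|_2^2=\langle\nabla f_t,\nabla f\rangle\le C\|f_t\|_2^{r-1}\|\nabla f_t\|_2^{2-r}.$$

Since $\|f_t\|_2\le Ct$, we obtain $\|\nabla f_t\|_2^2\le Ct^{2-2/r}$. When $\max\{|f(x)|,|f(x+z)|\}\in(t/2,t]$, we have

$$|F(x+z)-F(x)|^2\le4t^{-1}|f_t(x+z)-f_t(x)|^2.$$

These points contribute at most $C|z|^2t^{1-2/r}$. The sum over $t=2^i|z|^r$, $i\ge1$, is at most $C|z|^r$. The points where the maximum is at most $|z|^r$ also contribute at most $C|z|^r$. ∎

Let $\varphi$ be a tensor-product cardinal B-spline of class $C^{2M+d}$. The functions $\varphi_{j,\nu}(x)=\varphi(L_jx-\nu)$, $\nu\in\mathbb Z^d$, form a nonnegative partition of unity. Their supports $Q_{j,\nu}$ are cubes with bounded overlap.

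**Lemma 6.** Let $0<r<2$. There are splines $u_j\in\operatorname{span}_\nu\{\varphi_{j,\nu}\}$, supported in a fixed ball, and a function $e_0\ge0$ with $\|e_0\|_2^2\le C\ell^{-r}$, such that

$$\|u_j\|_{(L_j)}^2\le CL_j^{-r},\qquad\int_{\operatorname{supp}u_j}|f|\le C(j+1)^4L_j^{-r},\qquad\Big|F-\sum_ju_j\Big|\le\frac{|F|}2+e_0.$$

*Proof.* Let $c_{j,\nu}$ be the mean of $F$ on $Q_{j,\nu}$. Let $o_{j,\nu}$ be the root mean square deviation of $F$ from its mean on the tripled cube. Lemma 5 gives

$$\sum_\nu|Q_{j,\nu}|\,o_{j,\nu}^2\le CL_j^{-r}. \tag{D1}$$

Let $S$ be the subdivision operator, which rewrites a spline of level $j+1$ in the basis of level $j$. Each new coefficient is a convex combination of old coefficients whose cubes contain the new cube.

Put $\theta_j=1/(2j+2)$. Starting from $p_{J,\nu}=c_{J,\nu}$ and moving to finer levels, let $p_{j,\nu}$ be the number nearest to $(Sp_{j+1})_\nu$ that satisfies

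$$|p_{j,\nu}-c_{j,\nu}|\le\theta_j|c_{j,\nu}|.$$

The old means involved differ from $c_{j,\nu}$ by at most $Co_{j,\nu}$. Hence

$$|(Sp_{j+1})_\nu-c_{j,\nu}|\le\theta_{j+1}|c_{j,\nu}|+Co_{j,\nu}.$$

The update $v_{j,\nu}=p_{j,\nu}-(Sp_{j+1})_\nu$ therefore satisfies

$$|v_{j,\nu}|\le\big(Co_{j,\nu}-(\theta_j-\theta_{j+1})|c_{j,\nu}|\big)_+.$$

In particular, $|v_{j,\nu}|\le Co_{j,\nu}$, and $v_{j,\nu}\ne0$ forces $|c_{j,\nu}|\le C(j+1)^2o_{j,\nu}$.

Put $u_j=\sum_\nu v_{j,\nu}\varphi_{j,\nu}$ for $j<J$, and $u_J=\sum_\nu p_{J,\nu}\varphi_{J,\nu}$. For $j<J$, the first two assertions follow from (D1) and $|f|=F^2$. For $j=J$ they follow from $\|F\|_2\le C$. Finally, $\sum_ju_j=\sum_\nu p_{0,\nu}\varphi_{0,\nu}$. The last assertion thus holds with $e_0=\frac32\sum_\nu|F-c_{0,\nu}|\varphi_{0,\nu}$, whose norm is bounded by (D1). ∎

*Proof of Theorem 3.* In both cases below, $\gamma$ is chosen small and then $M$ is chosen large.

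**Case (A3).** Apply Lemma 4 to the splines of Lemma 6, with $\delta_j=2^{-j(r+\gamma)}$ and $K_j=2^{\gamma j}$. By averaging over $w$, choose each exceptional set $E_j$ so that

$$\int_{E_j\cap\operatorname{supp}u_j}|f|\le2\delta_j\int_{\operatorname{supp}u_j}|f|\le C\ell^{-r}(j+1)^42^{-\gamma j}.$$

These sets contribute at most $C\ell^{-r}$ to the excess risk. By (C3), there is $h\in\mathcal H$ for which $e_1=|h-\sum_j\tilde u_j|$ satisfies

$$\|e_1\|_{L^2(B)}\le C\ell^{-r/2}\sum_{j\ge0}2^{j(r+\gamma/2)}\Big[2^{-js\left(1-\gamma-\frac{r+\gamma}{d-1}\right)}+2^{-\gamma Mj}\Big].$$

The series converges because (A3) gives $r+sr/(d-1)<s$. At any other misclassified point,

$$|F|\le|F-h|\le|F|/2+e_0+e_1,$$

so $|f|\le4(e_0+e_1)^2$. Integration gives $\mathcal X(h)\le C\ell^{-r}$.

**Case (A4).** Put $q=\lceil r\rceil\ge2$ and $\bar r=r+2\gamma$. Take the functions $u_j$ of (C4) with $L_0=\ell$. For $Q=Q_{j,\nu}$, let $P_Q$ be the best $L^2(Q)$ approximation of $f$ by polynomials of degree less than $q$. Set

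$$A_Q=\sup_Q|u_j|+|Q|^{-1/2}\|f-P_Q\|_{L^2(Q)}.$$

Sobolev's inequality and the Bramble–Hilbert lemma give $\sum_Q|Q|A_Q^2\le CL_j^{-2r}$ at level $j$. The cubes with $A_Q\ne0$ lie in a fixed ball, so $\sum_Q|Q|A_Q\le CL_j^{-r}$.

Keep $Q$ if $\sup_Q|P_Q|\le2^{j\bar r(q-1/2)}A_Q$, and discard it otherwise. Let $u_j'$ be $u_j$ times the sum of the $\varphi_{j,\nu}$ over the kept cubes.

For a discarded cube, put $Z_Q=\{x\in Q:|f(x)|\le C_12^{\gamma j}A_Q\}$, where $C_1=2\sum_{i\ge0}2^{-\gamma i}$. Outside all these sets,

$$\Big|\sum_j(u_j-u_j')\Big|\le|f|/2. \tag{D2}$$

To estimate $Z_Q$ when $A_Q>0$, put $T=2^{j\bar r/2}A_Q$. At each of its points, either $|f-P_Q|>T$ or $|P_Q|\le CT$. By Chebyshev's inequality, the first event fills at most a fraction $2^{-j\bar r}$ of $Q$. By the multivariate Remez inequality [15], the second fills at most a fraction

$$C\big(T/\sup_Q|P_Q|\big)^{1/(q-1)}\le C2^{-j\bar r}.$$

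The integral of $|f|$ over all the sets $Z_Q$ is therefore at most $C\sum_j2^{j(\gamma-\bar r)}L_j^{-r}\le C\ell^{-r}$.

The kept parts satisfy

$$\|u_j'\|_{(L_j)}\le CL_j^{-r},\qquad\int_{\operatorname{supp}u_j'}|f|\le C2^{j\bar r(q-1/2)}L_j^{-r}.$$

Apply Lemma 4 to them with $\delta_j=2^{-j\bar r(q+1/2)}$ and $K_j=2^{\gamma j}$. Choosing the shifts by averaging, the altered sets again contribute at most $C\ell^{-r}$. The distances in (C3) sum to at most

$$C\ell^{-r}\sum_{j\ge0}2^{jr}\Big[\delta_j^{-\frac12-\frac s{d-1}}2^{-js(1-\gamma)}+\delta_j^{-1/2}2^{-\gamma Mj}\Big],$$

which is at most $C\ell^{-r}$ by (A4). Let $h\in\mathcal H$ be the sum of the approximants, and put $e_1=|h-\sum_j\tilde u_j'|$. By (D2), every remaining misclassified point satisfies $|f|\le2|f-\sum_ju_j|+2e_1$. Integration and (C4) give $\mathcal X(h)\le C\ell^{-r}$.

**The learning rate.** The classifiers $\operatorname{sgn}h$, $h\in\mathcal H$, have VC dimension at most $C\ell^d$. The VC bound with chaining [16, Chapters 3 and 4] gives

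$$\mathbb E\,\mathcal X(\hat f)\le\inf_{h\in\mathcal H}\mathcal X(h)+C\sqrt{\ell^d/m}\le Cm^{-r/(2r+d)}.$$

The matching minimax lower bound is classical [17]. It follows from Assouad's lemma with uniform marginal and order $\ell^d$ disjoint bumps of width $1/\ell$ and height $c\ell^{-r}$. ∎

## Appendix E Proof of Theorem 4

We construct a function $W$ that has the sign of $f_\rho$ and is nearly orthogonal to $\mathcal H$. Every network $f$ then has a fixed share of the mass of $|Wf|$ on its error set. Lemma 2 prevents this mass from concentrating too much.

*Proof of Theorem 4.* Fix a small $\gamma>0$ and a large integer $M$. Put $L=\ell^\gamma$ and $t_0=(1+a)/2$. Take a nonnegative $\chi\in C_c^\infty(-1/4,1/4)$ equal to one on $[-1/8,1/8]$, and define

$$W(x)=\sum_{i=0}^M(-1)^i\binom Mi\chi\big(L(|x|-t_0)-i\big)^M.$$

Let $f_\rho(x)$ be $cL^{-r}\cos(\pi L(|x|-t_0))$ times a fixed smooth cutoff that vanishes near the origin and equals one for $|x|\ge a$. With uniform marginal and $c$ small, $\rho\in\mathcal P_r$. For large $\ell$, the support of $W$ lies in $\{a<|x|<1\}$. Wherever $W\ne0$, the function $f_\rho$ has the sign of $W$ and modulus at least $cL^{-r}/2$.

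Let $f=p+\sum_ic_i\sigma_i\in\mathcal H$. If $f=0$ almost everywhere, then $\mathcal X(f)\ge c'L^{-r}$, which suffices. Assume otherwise.

Each hyperplane meets the sphere $|x|=t_0$, and $W=1$ within $1/(8L)$ of that sphere. Choose the points $z_i$ of Lemma 2 on it. Summing (B2) bounds $\|c\|_1$. Equivalence of norms for polynomials on a ball where $W=1$ then bounds $p$. We obtain

$$\|c\|_1+\|p\|_{L^\infty(B)}+\|f\|_{L^\infty(B)}\le\ell^C\|Wf\|_1, \tag{E1}$$

with an exponent independent of $M$.

The mean of $\sigma_i$ over the sphere of radius $t$ is a constant times

$$\int_{b_i/t}^1(tu-b_i)^k(1-u^2)^{(d-3)/2}\,du.$$

This is smooth in $t$ near $t_0$, uniformly in $|b_i|\le a$. The radial profile of $W$ is an $M$-th difference with step $1/L$. Hence, for $M$ and then $\ell$ large,

$$\Big|\int Wf\Big|\le CL^{-M}\big(\|c\|_1+\|p\|_{L^\infty(B)}\big)\le\tfrac12\|Wf\|_1.$$

It follows that

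$$\int(Wf)_-\ge\tfrac14\|Wf\|_1>0. \tag{E2}$$

We next prove that

$$\|Wf\|_\infty\lessapprox\ell^{r_1}\|Wf\|_1. \tag{E3}$$

Fix $x\in B$ and put $\lambda=\ell^{-(d+k)/(d+k+1)}$. Each hyperplane cuts the sphere of radius $t_0$ in a sphere of radius at least $\sqrt{t_0^2-a^2}$. We may therefore choose the points $z_i$ there with $|z_i-x|\ge c$.

If $y\in\operatorname{supp}\psi_i$ and $i\in I(x,\lambda)$, then $|y-x|\ge c/2$ and $|\alpha_i\cdot(y-x)|\le2\lambda$. For a given $y$, condition (S) allows at most $C\lambda\ell^{d-1}$ such directions. Each direction contributes at most one $\psi_i$ whose support contains $y$. Thus (B2) and (E1) give

$$\sum_{i\in I(x,\lambda)}|c_i|\lessapprox\lambda\ell^{d+k}\|Wf\|_1.$$

The function $|W|^{1/M}$ has Lipschitz constant at most $C_2L$. If $|W(x)|^{1/M}\ge2C_2L\lambda$, then $|W|\ge2^{-M}|W(x)|$ on $B(x,\lambda)$. In this case (B1) yields

$$|W(x)f(x)|\lessapprox\big(\lambda^{-d}+\lambda^{k+1}\ell^{d+k}\big)\|Wf\|_1=2\ell^{r_1}\|Wf\|_1.$$

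Otherwise $|W(x)|\le C\ell^{-M/2}$, and the same bound follows from (E1) when $M$ is large. This proves (E3).

By (E2) and (E3), the set $\{Wf<0\}$ has measure at least $c\ell^{-r_1-C'\gamma}$. All its points are misclassified, and $|f_\rho|\ge c\ell^{-\gamma r}$ there. Hence $\mathcal X(f)\ge c\ell^{-r_1-(C'+r)\gamma}$. Taking $(C'+r)\gamma<\varepsilon$ completes the proof. ∎

**References**

1 S. Yu, Z. Han, Y. Tang, C. Wu. Neural network equivalent model for highly efficient massive data classification (Supplementary File). Science China Information Sciences, doi:10.1007/s11432-020-3113-4.

2 J. Fang, S. Lin, Z. Xu. Learning through deterministic assignment of hidden parameters. IEEE Transactions on Cybernetics, 2020, 50(5): 2321-2334.

3 D. Hardin, E. Saff, J. Whitehouse. Quasi-uniformity of minimal weighted energy points on compact metric spaces. Journal of Complexity, 2012, 28: 177-191.

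4 P. Petrushev. Approximation by ridge functions and neural networks. SIAM Journal on Mathematical Analysis, 1998, 30: 155-189.

5 X. Liu, T. Mao, J. Xu. Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351, 2025.

6 Y. Liu, T. Mao, J. Xu. Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains. arXiv:2611.13952, 2026.

7 F. Natterer. The Mathematics of Computerized Tomography. Wiley, 1986.

8 P. Bartlett, M. Jordan, J. McAuliffe. Convexity, classification, and risk bounds. Journal of the American Statistical Association, 2006, 101: 138-156.

9 R. Rifkin, M. Pontil, A. Verri. A note on support vector machine degeneracy. Algorithmic Learning Theory, 1999.

10 S. Ben-David, D. Loker, N. Srebro, K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. International Conference on Machine Learning, 2012.

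11 G. Kozma, A. Olevskii. Menshov representation spectra. Journal d'Analyse Mathématique, 2001, 84: 361-393.

12 R. Arcangéli, M. C. López de Silanes, J. J. Torrens. An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. Numerische Mathematik, 2007, 107: 181-211.

13 L. Györfi, M. Kohler, A. Krzyżak, H. Walk. A Distribution-Free Theory of Nonparametric Regression. Springer, 2002.

14 T. Runst, W. Sickel. Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations. De Gruyter, 1996.

15 Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. Mathematics of the USSR-Izvestiya, 1973, 7: 345-356.

16 L. Devroye, G. Lugosi. Combinatorial Methods in Density Estimation. Springer, 2001.

17 Y. Yang. Minimax nonparametric classification, Part I: Rates of convergence. IEEE Transactions on Information Theory, 1999, 45: 2271-2284.
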